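# A square-root law for sparse principal components of heritability

Claude

*Autonomous unpublished manuscript*

**Abstract** A family study with many phenotypes usually calls for many principal components of heritability (PCHs), each built from its own few phenotypes. We determine how many families this takes. Consider $n$ Gaussian families of bounded size and $d\ge n$ phenotypes, and let each of the first $k$ PCHs have at most $s$ nonzero loadings. We show that $k$ asymptotically uncorrelated traits attaining the $k$ largest heritabilities can be found, with errors vanishing in operator norm, once $n\gg k+s\sqrt k\log d$. No eigengap or bound on the condition number is needed, and $n$ may be far smaller than the number $ks$ of loadings. The condition is also necessary when $s\ge2$ and $d\ge(ks)^4$. In that range we also obtain the minimax rate for the largest principal angle when the eigengap exceeds a small constant. The estimator is combinatorial, and the results concern sample size rather than computing time.

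**Keywords** Column sparsity · Family study · Generalized eigenvalue problem · High dimensional data · Minimax rate · Principal components

## 1 Introduction

A genetic study that records many phenotypes must reduce them to traits that run in families. Ott and Rabinowitz (1999) proposed using the most heritable linear combinations, known as the principal components of heritability (PCHs).

Suppose that the $d$ centered phenotypes of member $j$ of family $i$ follow

$$Y_{ij}=A_i+E_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m_i,\tag{1}$$

where the effects $A_i\sim N(0,\Sigma_A)$ and $E_{ij}\sim N(0,\Sigma_E)$ are independent, $\Sigma_T=\Sigma_A+\Sigma_E$ is positive definite, and $2\le m_i\le m$ for a fixed $m$. An unknown mean can be removed by differencing pairs of families of equal size. The trait $\beta^{\mathsf T}Y_{ij}$ has heritability

$$h(\beta)=\frac{\beta^{\mathsf T}\Sigma_A\beta}{\beta^{\mathsf T}\Sigma_T\beta}.$$

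The PCHs $\beta_1,\dots,\beta_d$ and their heritabilities $h_1\ge\dots\ge h_d$ solve

$$\Sigma_A\beta_j=h_j\Sigma_T\beta_j,\qquad \beta_j^{\mathsf T}\Sigma_T\beta_l=1\{j=l\}.$$

Fang et al. (2014) introduced a regularized estimate of the first PCH. Their consistency theorem requires $\beta_1$ to have $s=o((n/\log d)^{1/2})$ nonzero entries, and they close by asking for the $k$th PCH. Large $k$ is natural for expression data, where many regulators may each act on a small group of genes. We therefore study the class $\Theta(k,s)$ of all models (1) in which $\beta_1,\dots,\beta_k$ can be chosen $s$-sparse. The supports may differ, and nothing else is assumed.

Methods for a single sparse generalized eigenvector (e.g., Tan et al. 2018) cannot simply be repeated, because removing an estimated component can make the next one dense (Kumar et al. 2026). Most theory for several components works with the union of the supports, which here may have size $ks$. Examples are Cai et al. (2015) for the operator norm in spiked models, Gao et al. (2015) for canonical correlations, and Gao and Ma (2023) for generalized correlation analysis. Vu and Lei (2013) allow different supports in ordinary principal component analysis. For the sum of squared sines of the principal angles, they give a lower bound of order $ks\log d/n$ and an upper bound of order $ks(k+\log d)/n$; see also Cai et al. (2021). To ensure that no direction is missed, these results need an eigengap and a sample size at least of order $ks\log d$.

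We show that the required number of families is instead of order

$$k+s\sqrt k\,\log d .$$

Sufficiency is proved for $d\ge n$, and necessity for $s\ge2$ and $d\ge(ks)^4$. The square root arises because, given a suitable pilot estimate, about $\sqrt k$ of the components approximately determine the whole span.

Section 2 defines the estimator and states the upper and lower bounds. Section 3 applies them to two classical problems, and Sect. 4 describes what remains open. The proofs are in the Appendix.

## 2 Joint estimation of sparse PCHs

Let $B=(\beta_1,\dots,\beta_k)$, let $S$ be its column space, and put $\Lambda=\operatorname{diag}(h_1,\dots,h_k)$ and $g=h_k-h_{k+1}$. For a subspace $F$, define

$$h_j(F)=\max_{G\subset F,\ \dim G=j}\ \min_{0\ne\beta\in G}h(\beta),\tag{2}$$

where an empty maximum is $-\infty$. We assess a $k$-dimensional subspace $F$ by

$$L(F)=h_k-h_k(F)\qquad\text{and}\qquad \sin(F,S),$$

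the latter being the sine of the largest principal angle in the inner product $\Sigma_T$. Thus $L(F)\le\eta$ means that every trait in $F$ has heritability at least $h_k-\eta$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c,C$ depend only on $m$ and may change from line to line.

Split the families into two halves. For either half, let $\mathbf Y$ be the $N\times d$ data matrix, and let $D$ be the $N\times N$ indicator matrix of pairs of distinct members of the same family. Put

$$\widehat\Sigma_T=\mathbf Y^{\mathsf T}\mathbf Y/N,\qquad \widehat\Sigma_A=\mathbf Y^{\mathsf T}D\mathbf Y/\operatorname{tr}D^2 .$$

Define $\widehat h_j(F)$ from these matrices as in (2), using only subspaces $G$ on which $\widehat\Sigma_T$ is positive definite. Let $\mathcal F_q$ be the set of $q$-dimensional subspaces that have a basis of $s$-sparse vectors, and let $r=\lceil\sqrt k\rceil$.

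*Procedure for estimating $S$ and $h_k$*

*Step* 1. On the first half, choose $F_1\in\mathcal F_k$ to maximize $\sum_{j\le k}\widehat h_j(F)$, and $F_2\in\bigcup_{q\le2k}\mathcal F_q$ to maximize $\widehat h_{k+r}(F)$. It suffices to come within $1/n$ of each supremum.

*Step* 2. From now on use the second half. For a set $J$ of phenotypes, let $W_J=F_1+F_2+\mathbb R^J$, where $\mathbb R^J$ consists of the vectors supported on $J$. Let $\widehat S(J)$ be the span of the first $k$ sample PCHs within $W_J$.

*Step* 3. Among sets of size at most $8rs$, let $J_1$ maximize $\widehat h_k(W_J)$, and let $J_2$ minimize
$$\max_{|J'|\le8rs}\widehat{\sin}\big(\widehat S(J),\widehat S(J\cup J')\big),$$
where $\widehat{\sin}$ uses the inner product $\widehat\Sigma_T$.

*Step* 4. Report $\widehat S=\widehat S(J_1\cup J_2)$ and $\widehat h_k=\widehat h_k(\widehat S)$.

If $\widehat\Sigma_T$ is singular on one of the spaces $W_J$ involved, the output is arbitrary.

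### 2.1 Theoretical properties

Throughout, write

$$\epsilon=\Big(\frac{k+s\sqrt k\log d}{n}\Big)^{1/2}.$$

**Theorem 1** *Suppose that $d\ge n$ and $\epsilon\le c$. For every model in $\Theta(k,s)$, with probability at least $1-d^{-2}$,*

$$L(\widehat S)\le C\epsilon\qquad\text{and}\qquad|\widehat h_k-h_k|\le C\epsilon .$$

*If $g>0$, then on the same event $\sin(\widehat S,S)\le Ch_1\epsilon/g^2$.*

The first two bounds hold however the heritabilities are spaced and however strongly the phenotypes are correlated. They also yield all $k$ components at once.

**Corollary 1** *Under the same assumptions there is an estimate $\widehat B=(\widehat\beta_1,\dots,\widehat\beta_k)$ such that, with probability at least $1-d^{-1}$,*

$$\|\widehat B^{\mathsf T}\Sigma_T\widehat B-I\|+\|\widehat B^{\mathsf T}\Sigma_A\widehat B-\Lambda\|\le C\epsilon^{2/3}.\tag{3}$$

In model (1), the condition $s=o((n/\log d)^{1/2})$ of Fang et al. (2014) is therefore enough for the first $n/\log d$ components, provided each is $s$-sparse.

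The rate comes from a simple balance. With a fixed eigengap, the squared sines between $F_1$ and $S$ sum to at most about $R=ks\log d/n$, which may be large. Adding $r$ well-chosen true components reduces the largest squared sine to $R/r$. Searching for their supports costs $rs\log d/n$. The two terms agree at $r=\sqrt k$.

### 2.2 Optimality

Let $\Theta_*(k,s)$ be the subclass of $\Theta(k,s)$ with $g\ge1/(2m)$. In the next two theorems the estimators are arbitrary.

**Theorem 2** *Suppose that $s\ge2$ and $d\ge\max\{C,(ks)^4\}$.*

*(i) For every $k$-dimensional estimate $\widehat S$, the suprema of $\mathbb E\sin^2(\widehat S,S)$ and of $\mathbb EL(\widehat S)$ over $\Theta_*(k,s)$ are at least $c\min(\epsilon^2,1)$.*

*(ii) If $k\le s/2$, the supremum of $\mathbb EL(\widehat S)$ over $\Theta(k,s)$ is at least $c\min(\epsilon,1)$.*

*(iii) If $n\le cs\sqrt k\log d$, every estimate $\widehat h$ satisfies $\mathbb P\{|\widehat h-h_k|\ge1/(4m)\}\ge1/3$ for some model in $\Theta(k,s)$.*

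Let $n\to\infty$ with $s\ge2$ and $d\ge\max\{n,(ks)^4\}$. Then $L(\widehat S)$, or the left side of (3), can be made to vanish in probability uniformly over $\Theta(k,s)$ **if and only if** $k+s\sqrt k\log d=o(n)$. Moreover,

$$\inf_{\widehat S}\ \sup_{\Theta_*(k,s)}\mathbb E\sin^2(\widehat S,S)\ \asymp\ \min\Big\{\frac{k+s\sqrt k\log d}{n},\,1\Big\}.$$

When $k\le(s\log d)^2$, part (iii) shows that the same sample size is needed to estimate the single number $h_k$.

The proof of Theorem 2 uses highly correlated phenotypes. They are needed only for the logarithm.

**Theorem 3** *Suppose that $s\ge2$ and $d\ge k+s\sqrt k$. With $\log d$ replaced by $1$ in $\epsilon$, parts (i) and (ii) of Theorem 2 hold over the models in which all eigenvalues of $\Sigma_T$ lie in $[1/4,4]$. If $k\le s/2$, one may also require $\Sigma_E=I$.*

### 2.3 Computation and tuning

The only inputs are $k$ and an upper bound $s$ on the sparsity. The choice of $J_2$ follows the comparison principle of Goldenshluger and Lepski (2011) and does not use $g$. Steps 1 and 3 are combinatorial, and we do not claim a polynomial-time implementation. Even for $k=1$, there is evidence that efficient algorithms cannot attain the optimal sample size (Berthet and Rigollet 2013).

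## 3 Examples

### 3.1 Principal components

Given a sample from $N(0,\Sigma)$, use the observations as family effects and simulate subject effects from $N(0,I)$. The PCHs are then proportional to the eigenvectors of $\Sigma$. Conversely, sib pairs with $\Sigma_E=I$ are equivalent to a sample from $N(0,I+2\Sigma_A)$.

Suppose that $\|\Sigma\|\le3$, the $k$th eigengap is at least $1$, and each of the first $k\le s/2$ eigenvectors is $s$-sparse. For $d\ge n$ and $\epsilon\le c$, Theorems 1 and 3 place the minimax squared sine of the largest angle between $cs\sqrt k/n$ and $Cs\sqrt k\log d/n$. By contrast, in spiked models with a common support, the rate does not grow with $k$ (Cai et al. 2015).

### 3.2 Canonical correlations

Given a sample of centered Gaussian pairs, use intact pairs as family effects and pairs assembled from different observations as subject effects. The leading PCHs are the stacked canonical directions, and $h_j=(1+\rho_j)/(2+\rho_j)$, where $\rho_j$ is the $j$th canonical correlation.

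If the first $k$ stacked directions are $s$-sparse, $d\ge n$ and $\epsilon\le c$, Theorem 1 estimates $\rho_k$ within $C\epsilon$. The two marginal covariance matrices may be arbitrary positive definite matrices.

## 4 Discussion

For Gaussian families of bounded size and $d$ large enough, the cost of selecting phenotypes for $k$ sparse PCHs grows like $\sqrt k$. The heritable subspace can thus be recovered from far fewer families than there are loadings.

Three questions about rates remain. For $k>s/2$ we have located the threshold for consistency in $L$, but its minimax rate is only shown to lie between $\epsilon^2$ and $\epsilon$. For $k\gg(s\log d)^2$ we do not know whether the term $k$ is needed to estimate $h_k$ alone. For well-conditioned $\Sigma_T$, our bounds on the sample size differ by a factor of at most $\log d$. Efficient algorithms and non-Gaussian effects are also left open.

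## 5 Appendix

### 5.1 Proof of Theorem 1

Change coordinates so that $\Sigma_T=I$, and write $H$ for $\Sigma_A$. Then $0\preceq H\preceq I$. Sparsity still refers to the original coordinates. Let $\Pi_F$ be the orthogonal projection onto $F$.

For either half of the sample, put $X=\mathbf Y/\sqrt N$ and $\bar D=ND/\operatorname{tr}D^2$, so that $\widehat\Sigma_T=X^{\mathsf T}X$ and $\widehat\Sigma_A=X^{\mathsf T}\bar DX$. Family $i$ contributes to $D$ one eigenvalue $m_i-1$ and $m_i-1$ eigenvalues $-1$. Also $N\le\operatorname{tr}D^2\le mN$. Set

$$\delta^2=ks\log d/n,\qquad\text{so that}\qquad d^{-1}\le n^{-1}\le\delta^2\le r\epsilon^2 .$$

Let $U$ be an orthonormal basis of a fixed $q$-dimensional subspace $F$. When $U^{\mathsf T}HU$ is diagonal, the columns of $XU$ are independent with laws $N(0,(I+h_j(F)D)/N)$. We use two standard consequences, valid for $x\ge1$ (see Vershynin 2018).

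**(A)** By the Hanson–Wright inequality and a net of the sphere, if $q+x\le n$, then with probability at least $1-e^{-x}$,
$$\|U^{\mathsf T}\widehat\Sigma_TU-I\|+\|U^{\mathsf T}(\widehat\Sigma_A-H)U\|\le C\sqrt{(q+x)/n}.$$

**(B)** By Gaussian isoperimetry, if $\mathbb P(XU\in\mathcal A)\ge1/4$, then $XU$ lies within Frobenius distance $C\sqrt{x/n}$ of $\mathcal A$ with probability at least $1-e^{-x}$. Here $x$ may exceed $n$.

In particular, $\|X\|_F\le C\sqrt d$ with probability at least $1-e^{-d}$. Recall also that two subspaces $F,F'$ of equal dimension have orthonormal bases with $\|U-U'\|_F\le\|\Pi_F-\Pi_{F'}\|_F$, namely their principal vectors.

**Lemma 1** *For the distance $\|\Pi_F-\Pi_{F'}\|_F$, the set $\mathcal F_q$ has a $d^{-3}$-net with at most $d^{Cqs}$ elements.*

*Proof* Fix the $q$ supports, in one of at most $d^{qs}$ ways. A basis matrix $V$ is then linear in at most $qs$ real variables, and $\Pi=V(V^{\mathsf T}V)^{-1}V^{\mathsf T}$. Consider
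$$\det(V^{\mathsf T}V)\,(\Pi_{ab}-z),\qquad a,b\le d,\quad z\in[-1,1]\cap d^{-4}\mathbb Z .$$
These are at most $3d^6$ polynomials of degree at most $2q$. Their signs determine each entry of $\Pi$ within $d^{-4}$. Any $M$ polynomials of degree at most $b$ in $v$ variables have at most $(CbM)^v$ sign patterns, zero signs included (Matoušek 2002, Theorem 6.2.1). Choose one subspace for each pattern that occurs. ∎

**Lemma 2** *With probability at least $1-Cd^{-3}$, the following holds for all $F\in\mathcal F_q$, $q\le2k$, and all orthonormal bases $U$ of $F$. There is a matrix $X_0$ with*

$$\|XU-X_0\|_F\le C\delta,\qquad\|X_0^{\mathsf T}X_0-I\|+\|X_0^{\mathsf T}\bar DX_0-U^{\mathsf T}HU\|\le C\epsilon .\tag{4}$$

*Consequently, for every $j$,*

$$h_j(F)\ge\widehat h_{j+r}(F)-C\epsilon,\qquad\widehat h_j(F)\ge h_{j+r}(F)-C\epsilon .\tag{5}$$

*Proof* For a net point, apply (A) with $x=1$ and then (B) with $x=Cks\log d$. A union bound gives (4) on all the nets. Rotating the basis preserves (4). Moving it by $d^{-3}$ changes $XU$ by at most $Cd^{-5/2}$ and $U^{\mathsf T}HU$ by at most $2d^{-3}$. Hence (4) holds for all $F$.

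The $(r+1)$st singular value of $XU-X_0$ is at most $C\delta/\sqrt r\le C\epsilon$. So $F$ has a subspace of codimension at most $r$ on which $\widehat\Sigma_T$ is positive definite and sample and true heritabilities differ by at most $C\epsilon$. Intersecting it with a $(j+r)$-dimensional subspace in (2) proves (5). ∎

For $F\in\mathcal F_k$, put $\Delta(F)=\sum_{j\le k}\{h_j-h_j(F)\}$ and $\rho(F)=\|\Pi_S-\Pi_F\|_F$.

**Lemma 3** *With probability at least $1-Cd^{-3}$, we have $\Delta(F_1)\le C\{\delta\rho(F_1)+\delta^2\}$.*

*Proof* For an $N\times k$ matrix $Z$, let $P_Z$ project onto its column space, and put $\phi(Z)=\operatorname{tr}(P_Z\bar D)$. Whenever the criterion defining $F_1$ is finite, it equals $\phi(XU)$.

*Expansion.* On matrices with singular values in $[1/4,3]$, the gradient
$$\nabla\phi(Z)=2(I-P_Z)\bar DZ(Z^{\mathsf T}Z)^{-1}$$
is bounded in operator norm and Lipschitz in Frobenius norm, because each factor is. We claim that if $Z_0$ has singular values in $[1/2,2]$, then for every $\Gamma$,

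$$|\phi(Z_0+\Gamma)-\phi(Z_0)-\langle\nabla\phi(Z_0),\Gamma\rangle|\le C\|\Gamma\|_F^2 .\tag{6}$$

Split the singular value decomposition as $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_2$ carries the singular values above $1/4$. Taylor's theorem gives (6) for $\Gamma_1$. The rank and nuclear norm of $\Gamma_2$ are at most $16\|\Gamma\|_F^2$. The column spaces of $Z_0+\Gamma_1$ and $Z_0+\Gamma$ share a subspace of dimension $k-\operatorname{rank}\Gamma_2$. Adding $\Gamma_2$ therefore changes both $\phi$ and the linear term by at most $C\|\Gamma\|_F^2$, which proves (6).

*Fluctuation.* Fix $F$ and write $\rho=\rho(F)$. Let $O$ be an orthonormal basis of $S+F$. Choose orthonormal bases $OU_1$ of $S$ and $OU_2$ of $F$ with $\|U_1-U_2\|_F\le\rho$, and put $f(Z)=\phi(ZU_1)-\phi(ZU_2)$. If $Z_0$ has singular values in $[1/2,2]$, then
$$\|\nabla\phi(Z_0U_1)U_1^{\mathsf T}-\nabla\phi(Z_0U_2)U_2^{\mathsf T}\|_F\le C\rho .$$
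By (6), it follows that $|f(Z_0+\Gamma)-f(Z_0)|\le C(\rho\|\Gamma\|_F+\|\Gamma\|_F^2)$.

By (A), $XO$ has singular values in $[1/2,2]$ with probability at least $3/4$. Intersect this set of matrices with each of the two sets where $f$ is at least, or at most, its median, and apply (B). This bounds the deviation from the median, and integrating the tail replaces the median by the mean. With probability at least $1-2e^{-x}$,

$$|f(XO)-\mathbb Ef(XO)|\le C\big(\rho\sqrt{x/n}+x/n\big).\tag{7}$$

*Mean.* We have $\mathbb E\phi(XU)=\Psi(h_1(F),\dots,h_k(F))$, where $\Psi(a_1,\dots,a_k)$ is the mean of $\phi$ for independent columns with laws $N(0,I+a_jD)$. Condition on all columns but the $j$th. Let $\lambda_1,\dots,\lambda_{N'}$, with $N'=N-k+1$, be the eigenvalues of $D$ compressed to their orthogonal complement. The $j$th column adds to $\phi$ a term distributed as
$$\frac{N}{\operatorname{tr}D^2}\cdot\frac{\sum_i\lambda_i(1+a_j\lambda_i)z_i^2}{\sum_i(1+a_j\lambda_i)z_i^2},\qquad z\sim N(0,I_{N'}).$$
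The second fraction has derivative in $a_j$ equal to
$$\frac{\sum_{i<l}(\lambda_i-\lambda_l)^2z_i^2z_l^2}{\{\sum_i(1+a_j\lambda_i)z_i^2\}^2}\ \ge\ \frac{\sum_{i<l}(\lambda_i-\lambda_l)^2z_i^2z_l^2}{m^2\|z\|^4}.$$
By interlacing, at least $n/4$ of the $\lambda_i$ equal $-1$ and at least $n/4$ are at least $1$. For $i\ne l$, $\mathbb E(z_i^2z_l^2/\|z\|^4)=1/\{N'(N'+2)\}$. Thus $\Psi$ increases at rate at least $c$ in each argument. Since $h_j(F)\le h_j$, we get $\mathbb Ef(XO)\ge c\Delta(F)$.

*Uniformity.* Take $x=Cks\log d$ in (7). A union bound gives, for all net points $F$,

$$\phi(XB)-\phi(XU)\ge c\Delta(F)-C\{\delta\rho(F)+\delta^2\}.\tag{8}$$

Passing from a general $F$ to its net point changes $\Delta$ and $\rho$ by at most $d^{-2}$. Expanding both values of $\phi$ by (6) about the same $X_0$ from (4) shows that they differ by at most $C\sqrt k\,d^{-5/2}+C\delta^2\le C\delta^2$. Hence (8) holds on all of $\mathcal F_k$. At $F=F_1$ its left side is at most $1/n$. ∎

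The next lemma converts a Frobenius bound into an operator bound. Up to a constant, it follows from the sparsification theorem of Cohen et al. (2016). We give a direct proof by the barrier method of Spielman and Srivastava (2012).

**Lemma 4** *For any matrix $Z$ with $k$ columns and any integer $q\ge0$, one can select at most $q$ columns so that the residual $Z'$ of $Z$ after projection onto their span satisfies $\|Z'\|^2\le\|Z\|_F^2/(q+1)$.*

*Proof* Assume $q<k$. By appending the rows of $\tau I$ and letting $\tau\to0$, we may assume that $Z^{\mathsf T}Z$ is invertible. Normalize so that $\|Z\|_F=1$, and put $P_0=(Z^{\mathsf T}Z)^{-1}$. We delete indices one at a time, keeping the principal submatrix $P_i$ such that
$$P_i-iI\succ0,\qquad\operatorname{tr}(P_i-iI)^{-1}\le1 .$$

This holds for $i=0$. Suppose it holds for some $i<q$. Since $P_i$ has size at least two, $G=(P_i-(i+1)I)^{-1}$ is positive definite, and its eigenvalues satisfy $\sum_l\lambda_l/(1+\lambda_l)\le1$. By Cauchy–Schwarz, $(\operatorname{tr}G)^2\le\operatorname{tr}G+\operatorname{tr}G^2$. Hence some index $j$ has
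$$(G^2)_{jj}/G_{jj}\ge\operatorname{tr}G^2/\operatorname{tr}G\ge\operatorname{tr}G-1 .$$
Deleting it gives $\operatorname{tr}(P_{i+1}-(i+1)I)^{-1}=\operatorname{tr}G-(G^2)_{jj}/G_{jj}\le1$.

At the end, $P_q\succeq(q+1)I$. Select the columns whose indices were deleted. By the Schur complement formula, the nonzero block of $Z'^{\mathsf T}Z'$ is $P_q^{-1}$. ∎

**Lemma 5** *On the events of Lemmas 2 and 3, some $J$ with $|J|\le8rs$ satisfies $h_k(W_J)\ge h_k-C\epsilon$. If $g>0$, some $J_0$ with $|J_0|\le rs$ satisfies $\|(I-\Pi_{W_{J_0}})B\|\le C\epsilon/g$.*

*Proof* Put $Z=(I-\Pi_{F_1})B$ and $R=\|Z\|_F^2=\rho(F_1)^2/2$. Write $H-h_kI=Q_+-Q$, where $Q_+\succeq0$ is supported on $S$ and $Q\succeq0$ is supported on $S^\perp$. Since $\Delta(F_1)=\operatorname{tr}\{(\Pi_S-\Pi_{F_1})(Q_+-Q)\}$, Lemma 3 gives

$$\|Q^{1/2}Z\|_F^2\le\operatorname{tr}(\Pi_{F_1}Q)\le\Delta(F_1)\le C_1\big(\epsilon\sqrt{rR}+r\epsilon^2\big).\tag{9}$$

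If $g>0$, then $\operatorname{tr}(\Pi_{F_1}Q)\ge gR$, so $R\le Cr\epsilon^2/g^2$. Apply Lemma 4 with $q=r$, and let $J_0$ be the union of the supports of the selected $\beta_j$. The columns of $B-Z'$ lie in $W_{J_0}$, which proves the second claim.

For the first claim, put $\eta=4C_1\epsilon$ and $G=S+F_1$. Note that $G\in\mathcal F_q$ for some $q\le2k$.

*Case (i): $h_{k+2r}(G)\ge h_k-\eta$.* By (5) and the choice of $F_2$,
$$h_k(F_2)\ge\widehat h_{k+r}(G)-C\epsilon\ge h_{k+2r}(G)-C\epsilon\ge h_k-C\epsilon .$$
So $J=\emptyset$ works.

*Case (ii): $h_{k+2r}(G)<h_k-\eta$.* The compression of $Q$ to $G\cap S^\perp$ has fewer than $2r$ eigenvalues at most $\eta$. The compression of $\Pi_{F_1}$ to this space lies between $0$ and $I$ and has trace $R$. Therefore $\operatorname{tr}(\Pi_{F_1}Q)\ge\eta(R-2r)$. With (9), this gives $4(R-2r)\le\sqrt{rR}+r$, so $R\le3r$ and $\Delta(F_1)\le\eta r$. It follows that
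$$\|(\eta I+Q)^{1/2}Z\|_F^2\le4\eta r .$$

Apply Lemma 4 to this matrix with $q=8r$, and let $J$ be the union of the supports of the selected $\beta_j$. We obtain $Z'$ such that $B-Z'$ has its columns in $W_J$ and $Z'^{\mathsf T}(\eta I+Q)Z'\preceq(\eta/2)I$. For a unit vector $a$, the vector $\beta=(B-Z')a$ satisfies
$$\|\beta\|\ge1-2^{-1/2},\qquad\beta^{\mathsf T}(h_kI-H)\beta\le\beta^{\mathsf T}Q\beta\le\eta/2 .$$
These vectors span a $k$-dimensional subspace on which $h\ge h_k-6\eta$. ∎

*Completion of the proof.* Condition on the first half. By (A) and a union bound, with probability at least $1-d^{-3}$, both sample forms from the second half are within $C\epsilon$ of their population versions on every $W_J$ with $|J|\le16rs$. Lemma 5 then gives
$$\widehat h_k\ge\widehat h_k(W_{J_1})\ge h_k-C\epsilon,\qquad h_k\ge h_k(\widehat S)\ge\widehat h_k-C\epsilon .$$
These prove the first two bounds.

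For the angle, put $\omega=h_1\epsilon/g^2$. Since $h_1\ge g$, we may assume that $\epsilon/g$ is small. Take $J\supset J_0$ with $|J|\le16rs$, and put $\widetilde B=\Pi_{W_J}B$. Let $\widehat V$ contain the $\widehat\Sigma_T$-orthonormal sample PCHs in $W_J$ after the $k$th. Their sample heritabilities form a diagonal matrix $\widehat\Lambda\preceq(h_{k+1}+C\epsilon)I$. The matrix $\Gamma=\widehat V^{\mathsf T}\widehat\Sigma_T\widetilde B$ satisfies
$$\widehat\Lambda\Gamma-\Gamma\Lambda=\widehat V^{\mathsf T}(\widehat\Sigma_A\widetilde B-\widehat\Sigma_T\widetilde B\Lambda).$$
Because $HB=B\Lambda$, the right side has norm at most $C(\epsilon+h_1\|B-\widetilde B\|)\le Ch_1\epsilon/g$. The spectrum of $\Lambda$ lies at least $g/2$ above that of $\widehat\Lambda$, so the usual bound for Sylvester's equation gives $\|\Gamma\|\le C\omega$. The columns of $\widetilde B-\widehat V\Gamma$ lie in $\widehat S(J)$. Hence $\sin(\widehat S(J),S)\le C\omega$.

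Sample and population sines agree within a factor of two on all the spaces considered. The criterion in Step 3 is therefore at most $C\omega$ at $J_0$, and so also at $J_2$. Consecutive members of the chain
$$\widehat S(J_2\cup J_1),\quad\widehat S(J_2),\quad\widehat S(J_2\cup J_0),\quad S$$
are thus within $C\omega$ of each other. The total failure probability is at most $Cd^{-3}\le d^{-2}$. ∎

### 5.2 Proof of Corollary 1

On half of the families, apply Theorem 1 for each $j\le k$ to obtain $\widehat S_j$ and $\widehat h_j$. Put $\eta=\epsilon^{2/3}$, group the indices by the value of $\lfloor\widehat h_j/\eta\rfloor$, and keep the largest index in each group. The sum $W$ of the retained subspaces has dimension at most $Ck/\eta$. If $j'\ge j$ is the index retained for $j$, then
$$h_j\ge h_j(W)\ge h_{j'}(\widehat S_{j'})\ge h_j-\eta-C\epsilon .$$
Let $\widehat B$ consist of the first $k$ sample PCHs within $W$, computed from the other families. By (A), the sample forms on $W$ have error at most $C\epsilon/\sqrt\eta=C\eta$, which gives (3). ∎

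### 5.3 Proof of Theorem 3

We use two small models with phenotypes $(Y^{(1)},Y^{(2)})\in\mathbb R^k\times\mathbb R^p$. Each is indexed by a $p\times k$ matrix $M$ with $\|M\|\le1/2$. In this subsection the remaining phenotypes are independent standard normal noise. Put $h_*=1/(2m)$.

*Model I.* Let $Y^{(2)}\sim N(0,I)$ have no family effect, and let $Y^{(1)}=Z-M^{\mathsf T}Y^{(2)}$. Here $Z$ is independent of $Y^{(2)}$ and consists of $k$ independent traits with variance $1$ and heritability $h_*$. The leading PCHs are the columns of $\binom{I}{M}$. Set $\gamma=1$ and $t=s-1$.

*Model II*, for $k\le s/2$. For $0<\gamma\le1$, let
$$\Sigma_E=I,\qquad\Sigma_A=\gamma VV^{\mathsf T},\qquad V=\binom{(I-M^{\mathsf T}M)^{1/2}}{M}.$$
The leading PCHs are proportional to the columns of $V$ and have heritability $\gamma/(1+\gamma)$. Set $t=s-k$.

In both models $t\ge s/2$, and the PCHs are $s$-sparse whenever the columns of $M$ are $t$-sparse. The eigenvalues of $\Sigma_T$ lie in $[1/4,4]$. Since $h_1=h_k$ and $h_{k+1}=0$, we have $L(F)=h_k\sin^2(F,S)$.

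The covariance matrix of a family has eigenvalues in $[c,C]$ and is $C\gamma$-Lipschitz in $M$ for the Frobenius norm. The law $P_M$ of the sample therefore satisfies

$$\int\frac{(dP_M)^2}{dP_{M'}}\le\exp\big(Cn\gamma^2\|M-M'\|_F^2\big)\qquad\text{if }\|M-M'\|_F\le c.\tag{10}$$

It suffices to prove, in both models and with $p\asymp s\sqrt k$, that

$$\sup\mathbb E\sin^2(\widehat S,S)\ge c\min\{1,(k+p)/(n\gamma^2)\}.\tag{11}$$

Indeed, part (i) follows with $\gamma=1$. Part (ii) follows from Model II with $\gamma^2=\min\{1,(k+p)/n\}$.

Let $\xi$ be uniform on $\{\pm1\}^p$, and put $w=\xi/\sqrt p$ and $u=k^{-1/2}(1,\dots,1)^{\mathsf T}$. Call $\xi$ *hidden* if, for every $a$, the laws of the observations given $\xi_a=1$ and given $\xi_a=-1$ are within $0.1$ in total variation. Below, $c_0$ is a sufficiently small constant.

**Lemma 6** *Let $\theta^2\le c_0$. Suppose that $\xi$ is hidden, that $\mathbb E\|Mu-\theta w\|^2\le\theta^2/4$, and that $\|M\|\le10\theta$ on an event $\mathcal G$ of probability at least $0.999$. Then $\mathbb E\{\sin^2(\widehat S,S)1_{\mathcal G}\}\ge c\theta^2$.*

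*Proof* The $(2,1)$ block of the Euclidean projection onto $S$ is $M(I+M^{\mathsf T}M)^{-1}$ in Model I and $M(I-M^{\mathsf T}M)^{1/2}$ in Model II. The same block $\widehat M$ for $\widehat S$ thus satisfies $\|\widehat M-M\|\le4\sin(\widehat S,S)+\|M\|^3$ on $\mathcal G$.

Let $\widehat v$ be the projection of $\widehat Mu$ onto the ball of radius $\theta$. Any estimate of a hidden sign has mean squared error at least $0.9$. By Minkowski's inequality,
$$\sqrt{0.9}\,\theta\le\big(\mathbb E\|\widehat v-\theta w\|^2\big)^{1/2}\le4\big(\mathbb E\{\sin^2(\widehat S,S)1_{\mathcal G}\}\big)^{1/2}+(10\theta)^3+\frac\theta2+2\theta\sqrt{0.001}.$$
The claim follows. ∎

*The term $k$.* Let $M=\theta\xi^{\mathsf T}/\sqrt k$ be a single row of $k$ random signs, with $\theta^2=c_0\min\{1,k/(n\gamma^2)\}$. The signs are hidden by (10). The proof of Lemma 6, with $\widehat M^{\mathsf T}$ in place of $\widehat Mu$, gives risk at least $c\theta^2$.

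*The term $s\sqrt k$.* We may assume that $s/\sqrt k$ exceeds a large constant, since otherwise the term $k$ suffices. Put $p=\lfloor t\sqrt k/2\rfloor\ge k$ and $\theta^2=c_0\min\{1,p/(n\gamma^2)\}$. Let
$$M_{aj}=\theta p^{-1/2}\xi_ax_{aj},$$
where the $x_{aj}$ are independent Bernoulli variables with mean $k^{-1/2}$. Testing one sign while mixing over the support of its row is in the spirit of Cai and Zhou (2012).

Direct calculation gives $\mathbb E\|Mu-\theta w\|^2\le\theta^2/4$. The centered matrix $\Gamma=M-\theta wu^{\mathsf T}$ satisfies
$$\mathbb E\operatorname{tr}\{(\Gamma^{\mathsf T}\Gamma)^2\}\le\theta^4(p+k+\sqrt k)/p\le3\theta^4 .$$
By Chernoff's bound, the probability that some column has more than $t$ nonzero entries is at most $ke^{-t/6}$. So with probability at least $0.999$, all columns are $t$-sparse and $\|M\|\le10\theta$. Define $P_M$ arbitrarily when $\|M\|>1/2$.

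It remains to show that $\xi$ is hidden. Let $\mu^{\mathsf T}$ be row $a$ of $M$, so that $\|\mu\|\le\theta$, and let $M_0$ be $M$ with this row set to zero. Condition on $\xi_a$ and on $M_0$. Outside an event of probability $0.001$, we have $\|M_0\|\le10\theta$. Let $\mu'$ be a conditionally independent copy of $\mu$, and let $\mathcal L_\mu$ be the likelihood ratio against $P_{M_0}$.

In Model I, $Y^{(1)}+M_0^{\mathsf T}Y^{(2)}=Z-\mu Y^{(2)}_a$. With $z$ the standard normal vector of all values of $Y_a^{(2)}$,
$$\mathbb E_{M_0}\mathcal L_\mu\mathcal L_{\mu'}=\mathbb E_z\exp\{\langle\mu,\mu'\rangle z^{\mathsf T}(I+h_*D)^{-1}z\}\le\exp(Cn\langle\mu,\mu'\rangle).$$

In Model II, let $V_0$ correspond to $M_0$, and let $e$ be the coordinate vector of $Y^{(2)}_a$. Up to a Frobenius error $C\|\mu\|^2$,
$$VV^{\mathsf T}=V_0V_0^{\mathsf T}+e(V_0\mu)^{\mathsf T}+(V_0\mu)e^{\mathsf T}.$$
Dropping this error from the family covariance matrices changes the mixture over $\mu$ by at most $C\sqrt n\,\gamma\,\mathbb E\|\mu\|^2\le C\theta$ in total variation. After it is dropped, the Gaussian determinant formula gives
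$$\mathbb E_{M_0}\mathcal L_\mu\mathcal L_{\mu'}=\prod_{i=1}^n\Big(1-\frac{m_i^2\gamma^2}{1+m_i\gamma}\langle\mu,\mu'\rangle\Big)^{-1}\le\exp(Cn\gamma^2\langle\mu,\mu'\rangle).$$

In both models $\langle\mu,\mu'\rangle=\theta^2K/p$ with $K\sim\mathrm{Bin}(k,1/k)$. The $\chi^2$ divergence of the mixture from $P_{M_0}$ is therefore at most $\exp(e^{Cc_0}-1)-1$. For small $c_0$, the mixtures for both signs are within $0.04$ of $P_{M_0}$. Hence $\xi$ is hidden, and Lemma 6 proves (11). ∎

### 5.4 Proof of Theorem 2

The term $k$ was treated above. We now allow $M$ to be dense and make its columns sparse by enlarging the set of phenotypes. Put
$$\ell=\lfloor c_0\sqrt k\log d\rfloor,\qquad p=t\ell,\qquad\sigma^2=\frac{16\theta^2}{tk\log d},\qquad M=\theta wu^{\mathsf T}+\sigma G .$$
Here $\theta\le1$ satisfies $n\gamma^2\theta^2\le c_0p$, and $G$ is an independent standard Gaussian matrix. Since
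$$\mathbb E\|\sigma G\|\le4\theta\{c_0^{1/2}+(\log d)^{-1/2}\},$$
the event $\mathcal G=\{\|\sigma G\|\le\theta/100\}$ has probability at least $0.999$. Outside $\mathcal G$, generate the sample with $\sigma G$ replaced by its Frobenius projection onto this operator norm ball. The projection is $1$-Lipschitz, so (10) remains available.

Cut each column of $M$ into $t$ blocks of length $\ell$. For each of the $kt$ blocks, form a list of $\nu=\lfloor d/(2ks)\rfloor$ vectors. The block occupies a uniformly random position, and the other entries are independent draws from $\pi_0=N(0,\sigma^2I_\ell)$. A *blank* list consists entirely of such draws, independent of everything else.

The next lemma is a soft covering argument of the kind used by Wyner (1975) and Cuff (2013).

**Lemma 7** *Replacing all lists by blank lists changes the joint law of $\xi$, the lists and the sample from the small model by at most $Cd^{-1/16}+Ce^{-\sqrt{\log d}}$ in total variation.*

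*Proof* Replace the lists one at a time. At each step, condition on $\xi$ and on all other blocks and lists. The current block has law $\pi=N(b_0,\sigma^2I)$ with $\|b_0\|^2\le\theta^2/(tk)$, so $\int(d\pi)^2/d\pi_0\le d^{1/16}$.

Let $P_b$ be the law of the sample when this block equals $b$, and put
$$\mathcal L(b,y)=\frac{d\pi}{d\pi_0}(b)\,\frac{dP_b}{dP_{b_0}}(y).$$
With respect to $\pi_0^{\otimes\nu}\otimes P_{b_0}$, the list and the sample have joint density $\nu^{-1}\sum_{i\le\nu}\mathcal L(b_i,y)$. With a blank list, the density is $\int\mathcal L(b,y)\,d\pi_0(b)$.

Put $x=\log(kt)+\sqrt{\log d}\le\log d$, and call $b$ typical if $\|b-b_0\|^2\le\sigma^2(2\ell+3x)$. Atypical blocks have $\pi$-probability at most $e^{-x}$. For typical blocks,
$$\|b-b_0\|^2\le32c_0+C(\log d)^{-1/2},\qquad n\gamma^2\|b-b_0\|^2\le Cc_0^2\log d .$$
Thus (10) gives $\int(dP_b)^2/dP_{b_0}\le d^{1/16}$, and $\mathcal L$ restricted to typical blocks has second moment at most $d^{1/8}$.

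Under the reference measure, the summands are independent given $y$. The two densities therefore differ in $L^1$ by at most $(d^{1/8}/\nu)^{1/2}+2e^{-x}$. Sum over the $kt\le d^{1/4}$ lists and use $\nu\ge d^{3/4}/4$. ∎

*From lists to phenotypes.* Extend each list entry $b$ by zeros to a vector in $\mathbb R^p$ supported on its block. As phenotypes, take the coordinates of $Y^{(1)}$ and all the variables $b^{\mathsf T}Y^{(2)}$, padded with zeros to length $d$. Write this vector as $\Phi^{\mathsf T}Y$, where $\Phi$ depends only on the lists.

Each column of $M$ is a sum of $t$ list entries. So on $\mathcal G$ there is a matrix $B$ with $s$-sparse columns such that $\Phi B$ consists of the heritable PCHs of the small model.

The total covariance matrix is still singular. To repair this, add to each subject effect the term
$$\tau(I-\Phi^{\mathsf T}\Sigma_T\Phi BB^{\mathsf T})\zeta,\qquad\zeta\sim N(0,I_d),$$
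where $\Sigma_T$ belongs to the small model and the vectors $\zeta$ are independent. Outside $\mathcal G$, take $B=0$. On $\mathcal G$, the new model has three properties.

1. The matrix $B^{\mathsf T}$ annihilates the added term, so the columns of $B$ remain the heritable PCHs, with the same heritability. The total covariance is positive definite, because a vector $\beta$ with $\Phi\beta=0$ now has variance $\tau^2\|\beta\|^2$.

2. For the two total covariance norms, $\Phi$ is a contraction and is isometric on $S$. An estimate $\widehat S$ therefore yields an estimate in the small model with no larger angle, namely any $k$-dimensional space containing $\Phi\widehat S$.

3. An observation equals $\Phi^{\mathsf T}Y_\tau+\tau\zeta$, where $Y_\tau=Y-\tau\Sigma_T\Phi BB^{\mathsf T}\zeta$. As $\tau\to0$, the joint law of the prior variables and all pairs $(Y_\tau,\zeta)$ converges in total variation to that with $Y_\tau=Y$, by dominated convergence.

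Fix a sufficiently small $\tau>0$, and reveal the lists and all pairs $(Y_\tau,\zeta)$ to the statistician. By property 3 and Lemma 7, up to an arbitrarily small total variation error, these observations consist of the small sample and variables independent of it and of $\xi$.

*Parts (i) and (ii).* Take $\theta^2=c_0\min\{1,p/(n\gamma^2)\}$. Given $G$, flipping $\xi_a$ moves $M$ by $2\theta/\sqrt p$ in Frobenius norm, so $\xi$ is hidden by (10). Lemma 6 and property 2 give (11) with $p\asymp s\sqrt k\log d$. Both parts follow as in Sect. 5.3.

*Part (iii).* Take $\theta=\gamma=1$ and $t=s-1$, so that $n\le c_0p$. We compare two priors on models with $k-1+p$ phenotypes.

Under the null, use Model I with $k-1$ heritable traits and a matrix of independent $N(0,\sigma^2)$ entries. Form its $(k-1)t$ lists and add $t$ blank ones.

Under the alternative, let $M=wu^{\mathsf T}+\sigma G$ and form its $kt$ lists. Complete $u$ to an orthogonal matrix $(O,u)$, and put $v=Mu$. Let $v^{\mathsf T}Y^{(2)}$ have variance $1$ and heritability $h_*$, and let the part of $Y^{(2)}$ orthogonal to $v$ be independent standard normal noise. Set $Y^{(1)}=Z-(MO)^{\mathsf T}Y^{(2)}$, with $Z$ as under the null.

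The $k$ traits in $(Z,v^{\mathsf T}Y^{(2)})$ are independent, with equal variance and equal heritability. Their rotation
$$OZ+u\,v^{\mathsf T}Y^{(2)}=OY^{(1)}+M^{\mathsf T}Y^{(2)}$$
is therefore also a system of leading PCHs.

Under both priors, carry out the construction above with the $k$ coordinates of $OY^{(1)}$ as additional phenotypes. On the event that the Gaussian part of the matrix has norm at most $1/100$, the alternative lies in $\Theta(k,s)$ with $h_k=h_*$. On the corresponding event, the null lies in $\Theta(k,s)$ with $h_k=0$, since any list phenotype can serve as its $k$th PCH.

Inequality (10) holds under both priors, as $\|v\|\in[0.99,1.01]$ after the projection. The proof of Lemma 7 thus applies to both, and it remains to compare the small samples.

Before the projection, $MO=\sigma GO$ is independent of $v$ and has the same law as the null matrix. Up to the exceptional events, $Y^{(1)}$ is therefore generated from $Y^{(2)}$ in the same way under both priors. So only the laws of $Y^{(2)}$ need to be compared.

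Condition $v$ on $\|v-w\|\le1/100$, and let $v'$ be an independent copy. Write the eigenvalues of $\|v\|^{-2}(I+h_*D)$ as $1+a_i$, so that $|a_i|\le0.6$, and define $a_i'$ likewise. One plus the $\chi^2$ divergence from the null equals
$$\mathbb E\prod_i\Big(1-a_ia_i'\frac{\langle v,v'\rangle^2}{\|v\|^2\|v'\|^2}\Big)^{-1/2}\le\mathbb E\exp\big(Cn\langle v,v'\rangle^2\big)\le1.01 .$$
For the last step, note that before conditioning, $v$ has independent centered sub-Gaussian entries with variance proxy at most $2/p$. The conditioning event has probability at least $0.999$, and $n\le c_0p$.

Altogether, the two mixtures are within $0.1$ in total variation. Each prior gives mass at least $0.999$ to models in $\Theta(k,s)$, with $h_k=0$ and $h_k=h_*$ respectively. Every estimate therefore errs by at least $h_*/2$ with probability at least $1/3$ under one of these models. ∎
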